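\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\title{Recovery Guarantees for Stepwise Variational Inference\\ with Vine Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove recovery guarantees for stepwise variational inference (VI) with vine copulas under the R\'enyi $\alpha$-divergence. \citet{G26} showed that this procedure, run on a D-vine, recovers a Gaussian posterior under the forward Kullback--Leibler (KL) divergence, which is the intractable limit $\alpha\to0$. We extend their theorem to small positive $\alpha$, to all regular vines and to all log-concave posteriors: the mean, the variances and the partial correlations are recovered up to an error that is linear in $\alpha$ and in the tree level. For well-conditioned Gaussian posteriors and truncated D-vines, the bound is free of the dimension. Lower bounds show that the dependence on $\alpha$ and on the smallest eigenvalue is optimal, in the hypothesis as well as in the conclusion. Finally, we show that the error vanishes if one holds covariances fixed between the steps and uses a C-vine. Gaussian posteriors are then recovered exactly under every strictly convex $f$-divergence, including the backward KL, and under every VR-IWAE bound. No other vine has this property.
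\end{abstract}

\section{Introduction}

Variational inference replaces a posterior by the closest member of a tractable family. Small families miss posterior dependence and large ones are costly to fit, so it is attractive to enlarge the family gradually. \citet{G26} do this with vine copulas. They first fit a mean-field (MF) approximation and then add one tree of pair copulas at a time, never revisiting a parameter.

Such a procedure can only succeed if the parameters fitted in the early, misspecified models are still right for the later ones. The main theorem of \citet[Theorem~3.1]{G26} says that they are, for a Gaussian posterior, a D-vine and the forward KL divergence. Their Theorem~3.2 says that recovery fails under the backward KL divergence unless the latent variables are independent. Since the forward KL is intractable, their algorithm uses a bound based on a R\'enyi divergence of small order $\alpha>0$, to which neither theorem applies. For $\alpha>0$ the steps are biased, and each bias is passed on to all later trees. We determine how large the resulting error is, and how it can be removed.

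\paragraph{Related Work}
The closest work is \citet{G26}. For the MF step with a Gaussian posterior, \citet{MPS25} derive fixed-point equations and order the fitted variances by $\alpha$. \citet{MQT26} bound the error of a Bernoulli MF fitted with the VR-IWAE bound by a multiple of $(\alpha+1/(N\alpha))^{1/2}$, where $N$ is the number of importance samples. These results concern a single optimization. Tree-by-tree minimization of the forward KL is studied by \citet{SK19}, and the sampling error of stepwise estimators by \citet{HH13} and \citet{GN25}.

Our exact recovery result builds on three earlier ones. \citet[Theorem~2.10]{S25} show that star-structured VI with the backward KL recovers the root marginal and the conditional means of a Gaussian posterior; this corresponds to the first tree of a C-vine. \citet{MRS25} show that strictly convex $f$-divergences recover the center of a strictly unimodal elliptical posterior. \citet{MF22} compare importance weighted bounds through the convex order of the weights.

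\paragraph{Contributions}
We prove the following results.
\begin{itemize}
\item The unchanged stepwise procedure recovers the mean, variances and partial correlations of any log-concave posterior up to $O(\alpha)$, on any regular vine, with a non-asymptotic bound (Theorem~\ref{thm:main}). The main theorem of \citet{G26} is the case of $\alpha=0$, a Gaussian posterior and a D-vine.
\item The dependence of this result on $\alpha$ and on the smallest eigenvalue cannot be improved (Theorem~\ref{thm:lower} and Proposition~\ref{prop:needle}).
\item A variant with fewer than $2d$ free parameters per tree, in dimension $d$, is exact for Gaussian posteriors under all the usual objectives if and only if the vine is a C-vine (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Background}

\subsection{R\'enyi $\alpha$-divergence and VI}

Let $p$ be the posterior density of $Z\in\mathbb{R}^d$, $d\ge2$, and let $q$ be a variational density. R\'enyi divergence VI \citep{LT16} minimizes
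\[
J_\alpha(q):=R_\alpha(q\|p)=\frac{1}{\alpha-1}\log\int q^\alpha p^{1-\alpha},\qquad \alpha\in(0,1).
\]
We complete the scale by the backward divergence $J_1(q):=KL(q\|p)$ and the forward divergence $J_0(q):=KL(p\|q)$, which is the limit of $R_\alpha/\alpha$ as $\alpha\to0$.

Let $w_q:=p(Z)/q(Z)$, $Z\sim q$, be the importance weight, and let $w_1,\dots,w_N$ be independent copies of it. Maximizing the VR-IWAE bound of \citet{D23} is the same as minimizing
\begin{equation}\label{eq:vriwae}
J_{\alpha,N}(q):=-\frac{1}{1-\alpha}\,E\log\Big(\frac1N\sum_{i=1}^N w_i^{1-\alpha}\Big),\qquad \alpha\in[0,1),\ N\ge1 .
\end{equation}
An $f$-divergence is an objective $Ef(w_q)$ with $f$ convex on $(0,\infty)$.

\subsection{Vine Copulas}

We use the following standard facts \citep{BC02,C19}. A regular vine is a sequence of trees $T_1,\dots,T_{d-1}$, where $T_t$ has edge set $E_t$ and node set $E_{t-1}$, and $E_0:=\{1,\dots,d\}$. An edge $e\in E_t$ has a label $(a,b;D)$ with conditioned pair $\{a,b\}$ and $|D|=t-1$. We call $U_e:=D\cup\{a,b\}$ a \emph{block of level $t$}; the blocks of level $0$ are the singletons. The two endpoints of $e$, its \emph{children}, have blocks $D\cup\{a\}$ and $D\cup\{b\}$. For $t\ge2$ they have a common child with block $D$. The edge $e$ and its descendants form a regular vine on $U_e$, and each pair in $U_e$ is the conditioned pair of exactly one of them. In a D-vine all trees are paths, and the blocks are intervals. In a C-vine all trees are stars, and we number the variables so that $T_t$ has the edges $(t,j;\{1,\dots,t-1\})$, $j>t$.

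Gaussian marginals and Gaussian pair copulas give $q=\Nn(\nu,\Psi)$. The parameters are $\nu$, the variances $\psi_i:=\Psi_{ii}$, and for each edge $e=(a,b;D)$ the partial correlation $\eta_e\in(-1,1)$ of $Z_a$ and $Z_b$ given $Z_D$. They vary freely and parametrize all non-degenerate Gaussians. The submatrix $\Psi_{U_e}$ depends only on the parameters of the vine on $U_e$. The model is \emph{$t$-truncated} if $\eta_e=0$ in all trees after $T_t$.

\section{Recovery of the Posterior by Stepwise VI}

The stepwise procedure of \citet{G26} with objective $J_\alpha$ and truncation level $\tau\le d-1$ is as follows. Step $0$ minimizes over $\nu$ and $\psi_1,\dots,\psi_d$ with all $\eta_e=0$. Step $t=1,\dots,\tau$ minimizes over $(\eta_e)_{e\in E_t}$, with the earlier parameters fixed and the later ones equal to $0$. We write $q_t=\Nn(\nu,\Psi_t)$ for the result of step $t$, and $\Psi:=\Psi_\tau$. Our results hold for every choice of minimizers.

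Let $p$ have mean $\mu$ and covariance matrix $\Sigma$, and let $\rho_e$ be the partial correlations of $\Sigma$. The procedure commutes with shifting and rescaling the coordinates. We therefore assume throughout that $\mu=0$ and that $\Sigma$ is a correlation matrix.

\paragraph{Recovery for low $\alpha$}
The bound involves two quantities. The first is
\[
\lambda:=\min_{e\in E_\tau}\lambda_{\min}(\Sigma_{U_e})\ \ge\ \lambda_{\min}(\Sigma).
\]
The second measures how much the blocks overlap. It is the smallest $M_0$ such that
\begin{equation}\label{eq:M}
\sum_{e\in E_t}z_{U_e}^T\Sigma_{U_e}^{-1}z_{U_e}\le M_0\,z^T\Sigma^{-1}z\qquad\text{for all }z\in\mathbb{R}^d,\ 0\le t\le\tau .
\end{equation}
Each summand is at most $z^T\Sigma^{-1}z$, with equality for some $z\neq0$. Hence $1\le M_0\le d$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every regular vine. Let either
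\begin{itemize}
\item[(G)] $p$ be Gaussian and $M:=M_0$, or
\item[(L)] $p$ be log-concave and $M:=d-\log\det\Sigma$.
\end{itemize}
If $0\le\alpha M\le c\lambda/(\tau+1)^7$, then the stepwise procedure with objective $J_\alpha$ gives
\begin{align}
(\nu^T\Sigma^{-1}\nu)^{1/2}+\max_i|\log\psi_i|&\le C\alpha M, \label{eq:main1}\\
|\artanh\eta_e-\artanh\rho_e|&\le C\,t\,\alpha M &&(e\in E_t,\ 1\le t\le\tau), \label{eq:main2}\\
\big\|\Sigma_U^{-1/2}\Psi_U\Sigma_U^{-1/2}-I\big\|&\le C(\tau+1)^{7/2}\frac{\alpha M}{\sqrt\lambda} &&(U=U_e,\ e\in E_\tau). \label{eq:main3}
\end{align}
In case (G) it suffices that each step returns a stationary point.
\end{theorem}

For $\tau=d-1$, inequality \eqref{eq:main3} controls the whole covariance matrix, and for $\alpha=0$ all errors are zero. No smoothness, symmetry or strong log-concavity is needed in case (L).

The errors of earlier trees add up in \eqref{eq:main2}; they are not amplified from tree to tree. The reason is that errors in regression coefficients enter the next step only at second order. At first order only the errors $x_a,x_b$ in two log conditional variances matter, and the step replaces $x_a$ by $(x_a-\eta_e^2x_b)/(1+\eta_e^2)$. This map does not increase the maximum norm.

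\paragraph{The bias for positive $\alpha$}
The ordering theorem of \citet{MPS25} implies that the variances are biased for $\alpha>0$. The following quantitative form shows that the bias is of order $\alpha$ for every Gaussian posterior with dependence.

\begin{theorem}\label{thm:lower}
Let $p$ be Gaussian and $\alpha\in(0,1]$. The stepwise procedure with objective $J_\alpha$ gives
\[
1-\psi_i\ \ge\ \frac{\alpha\sum_{j\ne i}\Sigma_{ij}^2}{1-\alpha+\alpha\lambda_{\max}(\Sigma)},\qquad i=1,\dots,d.
\]
\end{theorem}

\paragraph{Exact recovery for all $\alpha$ and $N$}
The bias depends on which quantities are held fixed. Algorithm~\ref{alg} uses the same nested families, but it fixes the covariances of earlier conditioned pairs and leaves the variances free. Step $t$ then has $2d-t$ free parameters instead of $d-t$.

\begin{algorithm}[ht]
\caption{Stepwise VI with fixed covariances}\label{alg}
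\begin{algorithmic}
\STATE \textbf{Input:} a regular vine and an objective $J$.
\STATE \textit{Tree 0 (MF):} let $q_0$ minimize $J$ over Gaussians with diagonal covariance matrix. Fix $\nu$.
\FOR{$t=1,\dots,d-1$}
\STATE Let $q_t$ minimize $J$ over the $t$-truncated models that agree with all values fixed so far.
\STATE Fix the covariance $(\Psi_t)_{ab}$ for each edge $(a,b;D)\in E_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
\textup{(a)} Let $p$ be Gaussian and let the vine be a C-vine. Let $J$ be $J_\alpha$ with $\alpha\in[0,1]$, or $J_{\alpha,N}$ with $\alpha\in[0,1)$ and $N\ge1$, or any $f$-divergence with $f$ strictly convex for which each step attains a finite minimum. After step $t$ of Algorithm~\ref{alg}, the mean is exact, the first $t$ rows of $\Psi_t$ equal those of $\Sigma$, and $q_t$ minimizes $J$ over all $t$-truncated models. Moreover, $q_t=p$ as soon as $p$ is $t$-truncated, and at the latest for $t=d-1$.

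\textup{(b)} For every other regular vine there is a Gaussian $p$ such that Algorithm~\ref{alg} with objective $J_\alpha$ gives $q_{d-1}\ne p$ for all $\alpha\in(0,1]$.
\end{theorem}

Thus the ordinary evidence lower bound suffices for exact stepwise recovery. Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:exact} are proved in Appendices~\ref{app:main}, \ref{app:lower} and~\ref{app:exact}.

\section{Results for Three Examples}

\paragraph{Truncated D-vines}
Let $p$ be Gaussian and let $\Sigma$ have condition number $\kappa$. In a D-vine each variable lies in at most $t+1$ blocks of level $t$. Hence $M_0\le(\tau+1)\kappa$, and also $\lambda\ge1/\kappa$. For $\alpha\le c(\tau+1)^{-8}\kappa^{-2}$, the errors in \eqref{eq:main1} and \eqref{eq:main2} are therefore at most $C(\tau+1)^2\kappa\alpha$, whatever the dimension.

\paragraph{Equicorrelated example}
Let $p$ be Gaussian with $\Sigma_{ij}=1/2$ for $i\ne j$. Then $\lambda\ge1/2$ and $(d+1)/2\le M_0\le d$, and Theorem~\ref{thm:lower} gives
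\[
1-\psi_i\ge\frac{\alpha(d-1)}{4+2\alpha(d-1)} .
\]
So the order $\alpha M$ in \eqref{eq:main1} is attained for arbitrarily large $M$. With $\alpha=0.1$ and $d=101$, every variance is more than $40\%$ too small.

\paragraph{Nearly collinear example}
The role of $\lambda$ is visible in dimension three.

\begin{proposition}\label{prop:needle}
Take the D-vine $1$--$2$--$3$ and $\tau=2$. For $\lambda\in(0,0.1]$, let $p$ be Gaussian with $\Sigma_{12}=\Sigma_{23}=(1-\lambda)/\sqrt2$ and $\Sigma_{13}=0$, so that $\lambda_{\min}(\Sigma)=\lambda$. There are absolute constants $\alpha_0,c,C>0$ such that, for $\alpha\in(0,\alpha_0]$, the stepwise procedure with objective $J_\alpha$ gives
\begin{align}
\big\|\Sigma^{-1/2}\Psi\Sigma^{-1/2}-I\big\|&\ge c\alpha/\sqrt\lambda, \label{eq:needle1}\\
|\artanh\eta_{13;2}-\artanh\rho_{13;2}|&\ge\tfrac12\log(1+c\alpha^2/\lambda)-C\alpha. \label{eq:needle2}
\end{align}
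\end{proposition}

The proof is in Appendix~\ref{app:lower}. Inequality \eqref{eq:needle1} matches \eqref{eq:main3}. If $\alpha=K\lambda$ and $\lambda\to0$, the right side of \eqref{eq:needle2} is $(cK/2-C+o(1))\alpha$, which exceeds the bound \eqref{eq:main2} for large $K$. Hence the condition $\alpha=O(\lambda)$ is necessary for \eqref{eq:main2}.

\section{Conclusion}

For log-concave posteriors, stepwise VI with a R\'enyi divergence of low order recovers the first two moments on every regular vine, and the error in the copula parameters grows at most linearly along the trees. For Gaussian posteriors, a C-vine with fixed covariances removes the error altogether, for every order and every number of importance samples.

\paragraph{Future Work}
We have not optimized the constants or the powers of $\tau+1$ in Theorem~\ref{thm:main}, and it does not certify a particular value such as $\alpha=0.1$. It concerns the R\'enyi divergence itself; finite $N$ is covered only by Theorem~\ref{thm:exact}. Non-Gaussian pair copulas remain to be treated.

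\appendix

\section{Notation}

The letters $c,C$ and the constants in $O(\cdot)$ are absolute, and may change from line to line. For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the positive semidefinite order, and $\Gamma\approx_\delta\Gamma'$ means $e^{-\delta}\Gamma'\preceq\Gamma\preceq e^{\delta}\Gamma'$. We write $\Gamma_U^{-1}$ for the inverse of the principal submatrix $\Gamma_U$. For linear forms in $Z$, the symbols $\Var_\Gamma$ and $\Cov_\Gamma$, with or without conditioning, are computed under $\Nn(0,\Gamma)$, even if $p$ is not Gaussian. We put $n:=\tau+1$ and $\eps:=\alpha M$. Note that $\alpha\le\eps$.

\section{R\'enyi Divergence VI: Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Fixed-Point Equations}

The objectives are continuous in the parameters. When the parameters leave every compact set, the total variation distance between $q$ and $p$ tends to $1$, so $J_\alpha(q)\to\infty$. Hence every step has a minimizer.

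For $\alpha\in[0,1)$ and $q=\Nn(\nu,\Psi)$, define the tilted density and its second moments by
\[
r\propto q^\alpha p^{1-\alpha},\qquad S:=E_r\,(Z-\nu)(Z-\nu)^T .
\]
We write $S_t$ when $q=q_t$. Differentiation under the integral shows that $\nabla J_\alpha$ is a nonzero multiple of $E_r\nabla\log q$ \citep[cf.][]{M05}. A stationary point of step $0$ therefore satisfies
\begin{equation}\label{eq:stat0}
\nu=E_rZ,\qquad \psi_i=(S_0)_{ii}.
\end{equation}
If $p$ is Gaussian, then $r$ is Gaussian with precision matrix $P=\alpha\Psi^{-1}+(1-\alpha)\Sigma^{-1}$ and mean $\alpha P^{-1}\Psi^{-1}\nu$. In that case \eqref{eq:stat0} forces $\nu=0$, and
\begin{equation}\label{eq:SG}
S_t^{-1}=\alpha\Psi_t^{-1}+(1-\alpha)\Sigma^{-1}\qquad\text{for all }t.
\end{equation}

For $e=(a,b;D)\in E_t$, consider the linear forms
\[
X:=\frac{Z_a-\Psi_{aD}\Psi_D^{-1}Z_D}{\Var_\Psi(Z_a|Z_D)^{1/2}},\qquad
Y:=\frac{Z_b-\Psi_{bD}\Psi_D^{-1}Z_D}{\Var_\Psi(Z_b|Z_D)^{1/2}},\qquad
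W_\pm:=\frac{X\pm Y}{\sqrt2}.
\]
They depend only on the steps before $t$. The edge $e$ contributes the term
\[
-\frac12\sum_\pm\Big(\log(1\pm\eta)+\frac{W_\pm^2}{1\pm\eta}-W_\pm^2\Big),\qquad\eta=\eta_e,
\]
evaluated at $z-\nu$, to $\log q_t(z)$, and no other term involves $\eta_e$. With $v_\pm:=\Var_{S_t}(W_\pm)$, a stationary point of step $t$ thus satisfies
\begin{equation}\label{eq:stat}
\frac{v_+-(1+\eta)}{(1+\eta)^2}=\frac{v_--(1-\eta)}{(1-\eta)^2}.
\end{equation}
With $\rho=\rho_e$, we measure the error on the edge by
\[
h_\pm:=\log\frac{1\pm\eta}{1\pm\rho},\qquad\text{so that}\qquad \artanh\eta-\artanh\rho=\frac{h_+-h_-}{2}.
\]

\begin{lemma}[One edge]\label{lem:edge}
Assume \eqref{eq:stat} and put $\bar v:=(v_++v_-)/2$.
\begin{itemize}
\item[(a)] $v_\pm\le(1\pm\eta)\max(1,2\bar v-1)$.
\item[(b)] Let $v_\pm=(1\pm\rho)e^{-m+\gamma_\pm}$, where $|m|$ and $\gamma:=\max|\gamma_\pm|$ are below a small absolute constant. Then, uniformly in $\rho$,
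\[
h_\pm=O(|m|+\gamma),\qquad h_++h_-=-\frac{2\eta^2}{1+\eta^2}\,m+O(\gamma+m^2).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $k$ be the common value in \eqref{eq:stat}. Then $v_\pm=(1\pm\eta)(1+(1\pm\eta)k)$. Adding these two equations gives $k=(\bar v-1)/(1+\eta^2)$, and (a) follows. In (b), $\bar v$ is a convex combination of the numbers $e^{-m+\gamma_\pm}$, so $k=-m/(1+\eta^2)+O(\gamma+m^2)$. Further,
\[
h_\pm=-m+\gamma_\pm-\log\big(1+(1\pm\eta)k\big).
\]
This gives the first claim, and $h_++h_-=-2m-2k+O(\gamma+m^2)$ gives the second.
\end{proof}

\subsection{Two Properties of Gaussian Vines}

The first property comes from the junction tree form of a truncated vine \citep[cf.][]{KS11}.

\begin{lemma}[Precision bound]\label{lem:prec}
Put $Q_U:=z_U^T\Psi_U^{-1}z_U$. Then $z^T\Psi_t^{-1}z\le\sum_{e\in E_t}Q_{U_e}$.
\end{lemma}

\begin{proof}
Write $D_f$ for the conditioning set of an edge $f$, and let $Q_\emptyset=0$ and $E_d=\emptyset$. We show by induction that
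\[
z^T\Psi_t^{-1}z=\sum_{e\in E_t}Q_{U_e}-\sum_{f\in E_{t+1}}Q_{D_f}.
\]
This is clear for $t=0$. The pair copula density of $e=(a,b;D)$ is the ratio $q_{U_e}q_D/(q_{D\cup\{a\}}q_{D\cup\{b\}})$ of marginal densities. It therefore adds $Q_{U_e}+Q_D-Q_{D\cup\{a\}}-Q_{D\cup\{b\}}$ to the quadratic form. By the formula for $t-1$,
\[
z^T\Psi_t^{-1}z=\sum_{e\in E_t}Q_{U_e}-\sum_{g\in E_{t-1}}(\deg g-1)\,Q_{U_g},
\]
where $\deg$ is the degree in $T_t$. The edges $f\in E_{t+1}$ whose children have the common child $g$ satisfy $D_f=U_g$. They form a forest on $\deg g$ nodes, so there are at most $\deg g-1$ of them. Since $\sum_g(\deg g-1)=d-t-1=|E_{t+1}|$, there are exactly $\deg g-1$.
\end{proof}

The second property is a Lipschitz bound with a polynomial constant. For D-vines, the representation by plane rotations used in its proof is classical \citep{Co96}.

\begin{lemma}[From parameters to covariances]\label{lem:rot}
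Let $U$ be a block of level at most $\tau$, and let $\Psi'$ be a covariance matrix on $U$. Suppose that its log variances, and the $\artanh$ of its partial correlations in the vine on $U$, differ from those of $\Sigma_U$ by at most $\zeta$. If $\delta:=n^{5/2}\zeta/\sqrt\lambda\le1/2$, then $\Psi'\approx_{3\delta}\Sigma_U$.
\end{lemma}

\begin{proof}
We define certain orderings of a block, called \emph{flags}. A singleton has one flag. A flag of $(a,b;D)$ is a flag of the child $D\cup\{a\}$ followed by $b$, or a flag of the child $D\cup\{b\}$ followed by $a$. By induction, every element of a block is the first entry of some flag. If a flag begins with a flag of $D$ followed by $a,b$, where $(a,b;D)$ is an edge, then swapping $a$ and $b$ gives another flag. We call this an \emph{exchange}.

At level $t$, the last entry of a flag can be changed to its other possible value by at most $t$ exchanges. This is clear for $t=1$. In general, let the flag end in $b$. The preceding entries are a flag of $D\cup\{a\}$, and $D$ is a child of this block. So at most $t-1$ exchanges bring $a$ to the penultimate position, and one more brings it to the end. Correcting the entries from last to first, we can join any two flags of $U$ by at most $n(n-1)/2$ exchanges. The sequence of exchanges depends only on the vine.

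Now regard a correlation matrix on $U$ as the Gram matrix of unit vectors $Z_i$. The Gram--Schmidt process assigns an orthonormal basis to each flag. An exchange at an edge with partial correlation $\sin\theta$, $|\theta|<\pi/2$, changes only two consecutive basis vectors, and it transforms them by the orthogonal matrix
\[
\begin{pmatrix}\sin\theta&\cos\theta\\ \cos\theta&-\sin\theta\end{pmatrix}.
\]
This matrix is $1$-Lipschitz in $\theta$, and $\theta$ is $1$-Lipschitz in $\artanh(\sin\theta)$. Fix a reference flag. Each $Z_i$ is the first basis vector of some flag. Its coordinate vector in the reference basis is thus the first row of a product of at most $n(n-1)/2$ such orthogonal transformations. It moves by at most $\zeta n(n-1)/2$ when we pass from $\Sigma_U$ to the correlation matrix of $\Psi'$. Multiplying by the standard deviation moves it by at most $e^{\zeta/2}-1\le\zeta$.

Hence $\Sigma_U=LL^T$ and $\Psi'=L'L'^T$ for square matrices $L,L'$ whose rows differ by at most $n^2\zeta$ in Euclidean norm. Since $\|L^{-1}\|\le\lambda^{-1/2}$, we get $\|L^{-1}L'-I\|\le\delta$. So $(1-\delta)^2\Sigma_U\preceq\Psi'\preceq(1+\delta)^2\Sigma_U$, which implies the claim.
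\end{proof}

\subsection{Log-Concave Posteriors}

We use two known inequalities, valid for every log-concave density $p$; norms of functions are those of $L^s(p)$. First, $\|f\|_4\le C\|f\|_2$ for affine $f$ \citep{B74}. Second, a nonzero polynomial $Q\ge0$ of degree two satisfies $\Pr_p(Q\le u\,E_pQ)\le C_1\sqrt u$ for all $u>0$, with $C_1$ absolute \citep[Theorem~8]{CW01}.

\begin{lemma}[Tilted moments]\label{lem:lc}
In case (L), let $\eps$ be below a small absolute constant, and let $q=\Nn(\nu,\Psi)$ satisfy $J_\alpha(q)\le J_\alpha(\Nn(0,I))$. Then, for all affine $f$,
\[
|E_rf-E_pf|\le C\eps\|f\|_2,\qquad |E_rf^2-E_pf^2|\le C\eps\|f\|_2^2 .
\]
\end{lemma}

\begin{proof}
If $\alpha=0$ then $r=p$, so let $\alpha>0$. Put $V:=\log(\sup p)-\log p\ge0$. For $s\in(0,1)$ we have $p((1-s)z+sz_0)\ge p(z)^{1-s}p(z_0)^s$. Integrating over $z$ and taking the supremum over $z_0$ gives the standard bound \citep[cf.][]{FMW16}
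\begin{equation}\label{eq:V}
E_pe^{sV}\le(1-s)^{-d}.
\end{equation}
Let $Q:=(Z-\nu)^T\Psi^{-1}(Z-\nu)$ and $\omega:=e^{\alpha V-\alpha Q/2}$, so that $r=p\,\omega/E_p\omega$. Up to a factor that does not depend on $q$, the integral $\int q^\alpha p^{1-\alpha}$ equals
\[
F(q):=\det(\Psi^{-1}\Sigma)^{\alpha/2}\,E_p\omega .
\]
By the assumption, $V\ge0$ and Jensen's inequality,
\begin{equation}\label{eq:F}
F(q)\ge F(\Nn(0,I))\ge(\det\Sigma)^{\alpha/2}e^{-\alpha d/2}=e^{-\eps/2}.
\end{equation}

We first show that $y:=E_pQ/M$ is bounded by an absolute constant. Assume $y\ge1$. We have $\tr(\Psi^{-1}\Sigma)\le My$ and $M\ge d$, so the inequality of arithmetic and geometric means gives
\[
\log\det(\Psi^{-1}\Sigma)\le d\log(My/d)\le M(1+\log y).
\]
By the Carbery--Wright inequality, $Q/E_pQ$ stochastically dominates $u^2/C_1^2$ with $u$ uniform on $[0,1]$. With $b:=2/(3C_1^2)$, this yields
\[
E_pe^{-\alpha Q}\le\int_0^1e^{-\eps yu^2/C_1^2}\,du\le\int_0^1(1+b\eps yu^2)^{-3/2}\,du=(1+b\eps y)^{-1/2}.
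\]
By \eqref{eq:V}, $E_pe^{2\alpha V}\le e^{4\alpha d}\le e^{4\eps}$. The Cauchy--Schwarz inequality now gives $E_p\omega\le e^{2\eps}(1+b\eps y)^{-1/4}$. Inserting these bounds in \eqref{eq:F}, we obtain
\[
g(y):=\log(1+b\eps y)-\eps(12+2\log y)\le0 .
\]
For $\eps\le1/4$ the function $g$ increases on $[4/b,\infty)$. Fix an absolute $y_0\ge\max(1,4/b)$ with $by_0/2>12+2\log y_0$. If $b\eps y_0\le1$, then $\log(1+b\eps y_0)\ge b\eps y_0/2$, so $g(y_0)>0$. Hence $y<y_0$.

Since $Q$ is a sum of squares of affine functions, Borell's inequality gives $\|Q\|_2\le CE_pQ\le CM$. By \eqref{eq:V}, $E_pe^{V/(2d)}\le2$, so $\|Ve^{\alpha V}\|_2\le Cd$ when $\alpha d\le1/8$. From $-\alpha Q/2\le\omega-1\le\alpha Ve^{\alpha V}$ we get $\|\omega-1\|_2\le C\eps$, and thus $\|r/p-1\|_2\le C\eps$. Both claims follow from the inequalities of Cauchy--Schwarz and Borell.
\end{proof}

\subsection{Induction Along the Trees}

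\begin{proof}[Proof of Theorem \ref{thm:main}]
Define the errors in the log conditional variances by
\[
x_{i|D}:=\log\frac{\Var_\Psi(Z_i|Z_D)}{\Var_\Sigma(Z_i|Z_D)} .
\]
Let $\xi_0:=\max_i|\log\psi_i|$. For $t\ge1$, let $\xi_t$ be the maximum of $|x_{a|D\cup\{b\}}|$ and $|x_{b|D\cup\{a\}}|$ over $(a,b;D)\in E_t$. For such an edge with $t\ge2$, $D$ is a child of $D\cup\{a\}$, so $a$ belongs to the conditioned pair of $D\cup\{a\}$, and likewise for $b$. Therefore $|x_{a|D}|,|x_{b|D}|\le\xi_{t-1}$, and this also holds for $t=1$.

We prove by induction on $t\le\tau$ that
\begin{equation}\label{eq:ind}
\xi_t\le A(t+1)\eps,\qquad |\artanh\eta_e-\artanh\rho_e|\le A^2t\eps\quad(e\in E_t,\ t\ge1).
\end{equation}
Here $A\ge1$ is a large absolute constant, and the constants $C$ and $O(\cdot)$ in the induction do not depend on it. The constant $c\le A^{-4}$ of the theorem is chosen last. Put $\zeta:=A^2n\eps$ and $\delta:=n^{5/2}\zeta/\sqrt\lambda$. The hypothesis of the theorem gives
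\begin{equation}\label{eq:delta}
\delta^2=A^4n^7\eps^2/\lambda\le\eps\le c .
\end{equation}

In the \textbf{MF step}, consider first case (G), where $\nu=0$. Let $B:=\max_i1/\psi_i$. By \eqref{eq:M} with $t=0$, we have $\Psi_0^{-1}\preceq BM\Sigma^{-1}$. So \eqref{eq:SG} gives $\Sigma/(1+B\eps)\preceq S_0\preceq\Sigma/(1-\alpha)$. By \eqref{eq:stat0}, $B\le1+B\eps$. Hence $B\le2$ and $S_0\approx_{C\eps}\Sigma$.

In case (L), every step minimizes over a set containing the previous model. So $J_\alpha(q_t)\le J_\alpha(q_0)\le J_\alpha(\Nn(0,I))$, and Lemma~\ref{lem:lc} applies to every $q_t$. Its first bound and \eqref{eq:stat0} give $|u^T\nu|\le C\eps(u^T\Sigma u)^{1/2}$ for all $u$. Its second bound with $f=u^T(Z-\nu)$ then gives
\begin{equation}\label{eq:S}
S_t\approx_{C\eps}\Sigma
\end{equation}
for all $t\le\tau$. In both cases, \eqref{eq:stat0} now implies \eqref{eq:main1}, and \eqref{eq:ind} for $t=0$.

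In the \textbf{step for tree $t$}, assume \eqref{eq:ind} for all earlier levels. For $e=(a,b;D)\in E_t$, abbreviate $U=U_e$, $\rho=\rho_e$, $\eta=\eta_e$, $x_a=x_{a|D}$, $x_b=x_{b|D}$ and $m=(x_a+x_b)/2$. By \eqref{eq:delta}, $\xi_{t-1}^2/\lambda\le\delta^2\le\eps$.

\emph{The variances of $W_\pm$ under $\Sigma$.} Let $\Psi'$ be the covariance matrix on $U$ with the fitted parameters, except that $\eta$ is replaced by $\rho$. Lemma~\ref{lem:rot} gives $\Psi'\approx_{3\delta}\Sigma_U$. Under $\Psi'$, the forms $W_\pm$ are uncorrelated with every linear form $G$ in $Z_D$. Hence
\[
|\Cov_\Sigma(W_\pm,G)|=|\Cov_\Sigma(W_\pm,G)-\Cov_{\Psi'}(W_\pm,G)|\le C\delta\big(\Var_\Sigma(W_\pm)\Var_\Sigma(G)\big)^{1/2}.
\]
So $Z_D$ explains a fraction $O(\delta^2)=O(\eps)$ of $\Var_\Sigma(W_\pm)$. The unexplained part does not involve the fitted regression coefficients. It is
\begin{equation}\label{eq:cond}
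\Var_\Sigma(W_\pm|Z_D)=\frac{e^{-x_a}+e^{-x_b}}2\pm\rho e^{-m}=e^{-m}\Big(\cosh\frac{x_a-x_b}2\pm\rho\Big).
\end{equation}
Under $\Sigma$, the covariance matrix of $(Z_a,Z_b)$ given $Z_D$ has eigenvalues at least $\lambda$ and diagonal entries at most $1$. This implies $1-|\rho|\ge\lambda$. The hyperbolic cosine is $1+O(\xi_{t-1}^2)=1+O(\lambda\eps)$. We conclude that
\begin{equation}\label{eq:W}
\Var_\Sigma(W_\pm)=(1\pm\rho)\,e^{-m+O(\eps)} .
\end{equation}

\emph{The tilted moments.} We show that \eqref{eq:S} holds for this $t$ in case (G) too, using only stationarity. Let
\[
B:=\max_{e\in E_t}\max_\pm\frac{1\pm\rho_e}{1\pm\eta_e}\ \ge 1 .
\]
Under both $\Psi_U$ and $\Psi'$, the three groups $Z_D$, $W_+$, $W_-$ are uncorrelated, and $Z_D$ has the same covariance matrix. The variance of $W_\pm$ is $1\pm\eta$ under $\Psi_U$ and $1\pm\rho$ under $\Psi'$. Hence $\Psi_U\succeq\Psi'/B\succeq\Sigma_U/(2B)$ for every edge of $E_t$. Lemma~\ref{lem:prec} and \eqref{eq:M} give $\Psi_t^{-1}\preceq2BM\Sigma^{-1}$, and so, by \eqref{eq:SG},
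\[
\frac{\Sigma}{1+2B\eps}\preceq S_t\preceq\frac{\Sigma}{1-\alpha}.
\]
For $c$ small, this and \eqref{eq:W} show that every edge has $\bar v\le2$ and $v_\pm\ge(1\pm\rho)/(2+4B\eps)$. Lemma~\ref{lem:edge}(a) gives $v_\pm\le3(1\pm\eta)$. Therefore $B\le6+12B\eps$. It follows that $B\le12$, which proves \eqref{eq:S}.

\emph{The new errors.} In both cases, \eqref{eq:S} and \eqref{eq:W} give $v_\pm=(1\pm\rho)e^{-m+O(\eps)}$, where $m^2\le\xi_{t-1}^2\le\eps$. By Lemma~\ref{lem:edge}(b),
\[
|\artanh\eta-\artanh\rho|\le C(\xi_{t-1}+\eps)\le C(At+1)\eps .
\]
Conditioning also on $Z_b$ multiplies the conditional variance of $Z_a$ by $1-\eta^2$ under $\Psi$ and by $1-\rho^2$ under $\Sigma$. So the same lemma gives
\[
x_{a|D\cup\{b\}}=x_a+h_++h_-=\frac{x_a-\eta^2x_b}{1+\eta^2}+O(\eps),
\]
and likewise with $a$ and $b$ interchanged. Thus $\xi_t\le\xi_{t-1}+C\eps$. Choosing $A\ge2C$ completes the induction.

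Inequality \eqref{eq:main2} is part of \eqref{eq:ind}. Finally, Lemma~\ref{lem:rot} gives $\Psi_U\approx_{3\delta}\Sigma_U$ on all blocks of level $\tau$, which implies \eqref{eq:main3}.
\end{proof}

\section{Lower Bounds in the Gaussian Setting}\label{app:lower}

Let $p$ be Gaussian and put $H:=\alpha\Sigma+(1-\alpha)\Psi$. For $\alpha\in(0,1)$ we have \citep{GAL13}
\[
J_\alpha\big(\Nn(\nu,\Psi)\big)=\frac\alpha2\,\nu^TH^{-1}\nu+\frac{1}{2(1-\alpha)}\log\frac{\det H}{(\det\Psi)^{1-\alpha}(\det\Sigma)^\alpha}.
\]
So step $0$ gives $\nu=0$, and then
\begin{equation}\label{eq:grad}
\nabla_\Psi J_\alpha=\tfrac12(H^{-1}-\Psi^{-1}).
\end{equation}
Both conclusions also hold for $\alpha=1$, by the usual formula for the KL divergence.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the MF step, \eqref{eq:grad} gives $(H^{-1})_{ii}=1/\psi_i$. Let $s_i:=(\Sigma_{ij})_{j\ne i}$, and let $H_{-i}$ be $H$ without row and column $i$. By the Schur complement formula, $\psi_i=\alpha+(1-\alpha)\psi_i-\alpha^2s_i^TH_{-i}^{-1}s_i$, that is,
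\begin{equation}\label{eq:psi}
1-\psi_i=\alpha\,s_i^TH_{-i}^{-1}s_i .
\end{equation}
In particular $\psi_i\le1$ for all $i$. Hence $H\preceq(1-\alpha+\alpha\lambda_{\max}(\Sigma))I$, and the claim follows from \eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:needle}]
Put $\rho:=\Sigma_{12}$, so that $0.4\le\rho^2<0.5$. Let $\Sigma_1$ be the $1$-truncation of $\Sigma$; its $(1,3)$ entry is $\rho^2$, and its inverse is bounded uniformly in $\lambda$. The blocks of level $1$ have smallest eigenvalue $1-\rho\ge1/4$, and $M_0\le3$. So Theorem~\ref{thm:main} with truncation level $1$ gives $\Psi_0=I+O(\alpha)$ and $\Psi_1=\Sigma_1+O(\alpha)$. These and all later error terms are uniform in $\lambda$.

In the \textbf{MF step}, \eqref{eq:psi} gives $\psi_1=1-\alpha\rho^2+O(\alpha^2)$ and $\psi_2=1-2\alpha\rho^2+O(\alpha^2)$.

In the \textbf{step for tree 1}, let $F:=\Sigma-\Sigma_1$, whose only nonzero entries are $F_{13}=F_{31}=-\rho^2$. By \eqref{eq:SG},
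\begin{align*}
S_1=\big((1-\alpha)I+\alpha\Sigma\Psi_1^{-1}\big)^{-1}\Sigma
&=\Sigma+\alpha(\Sigma-\Sigma\Sigma_1^{-1}\Sigma)+O(\alpha^2)\\
&=\Sigma-\alpha(F+F\Sigma_1^{-1}F)+O(\alpha^2).
\end{align*}
Up to $O(\alpha^2)$, we thus have $(S_1)_{11}=1-\alpha\rho^4/(1-\rho^2)$, $(S_1)_{12}=\rho$ and $(S_1)_{22}=1$. The matrix $\Delta:=S_1-\Psi_1$ is $O(\alpha)$ on the block $\{1,2\}$, with
\[
\Delta_{11}=\alpha\rho^2-\frac{\alpha\rho^4}{1-\rho^2}+O(\alpha^2),\qquad\Delta_{22}=2\alpha\rho^2+O(\alpha^2).
\]
For this edge, $v_\pm-(1\pm\eta)=(\Delta_{11}+\Delta_{22})/2\pm\Delta_{12}+O(\alpha^2)$. Equation \eqref{eq:stat} becomes $(1+\rho^2)\Delta_{12}=\rho(\Delta_{11}+\Delta_{22})+O(\alpha^2)$. Therefore, if $\alpha_0$ is small,
\begin{equation}\label{eq:reg}
\Psi_{12}-\rho\psi_2=\rho\Delta_{22}-\Delta_{12}+O(\alpha^2)
=\frac{\alpha\rho^3}{1+\rho^2}\Big(2\rho^2-1+\frac{\rho^2}{1-\rho^2}\Big)+O(\alpha^2)\ge c\alpha .
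\end{equation}
The same computation gives $\Psi_{23}-\rho\psi_2\ge c\alpha$. The last step does not change these entries.

Let $G:=Z_1-2\rho Z_2+Z_3$. Then $\Var_\Sigma(G)=2-4\rho^2\le4\lambda$ and $\Cov_\Sigma(G,Z_2)=0$, whereas $\Cov_\Psi(G,Z_2)\ge2c\alpha$. The difference of the two covariances is at most $\|\Sigma^{-1/2}\Psi\Sigma^{-1/2}-I\|\Var_\Sigma(G)^{1/2}$. This proves \eqref{eq:needle1}.

In the \textbf{step for tree 2}, write $\eta:=\eta_{13;2}$ and $\rho':=\rho_{13;2}=-\rho^2/(1-\rho^2)$, so that $1+\rho'\le4\lambda$. By \eqref{eq:reg}, both fitted regression coefficients on $Z_2$ exceed $\rho$ by at least $c\alpha$. Hence $|\Cov_\Sigma(W_+,Z_2)|\ge c\alpha$. The identity \eqref{eq:cond} holds for all parameter values, and here $m=O(\alpha)$. So
\[
\Var_\Sigma(W_+)=\Var_\Sigma(W_+|Z_2)+\Cov_\Sigma(W_+,Z_2)^2\ge e^{-C\alpha}(1+\rho')(1+c\alpha^2/\lambda).
\]
The forms $X$ and $Y$ each involve a single block of level $1$, so their variances under $\Sigma$ are $1+O(\alpha)$. As $S_2\preceq\Sigma/(1-\alpha)$, we get $\bar v\le1+C\alpha$. Lemma~\ref{lem:edge}(a) then gives $v_\pm\le(1+C\alpha)(1\pm\eta)$. Next, let
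\[
B:=\tr(\Psi^{-1}\Sigma)=\frac1{\psi_2}+\sum_\pm\frac{\Var_\Sigma(W_\pm)}{1\pm\eta}.
\]
Then $\Psi^{-1}\preceq B\Sigma^{-1}$, so $\Sigma\preceq(1+\alpha B)S_2$ by \eqref{eq:SG}. It follows that $B\le2+3(1+\alpha B)$, and thus $B\le10$. Consequently $1+\eta\ge e^{-C\alpha}\Var_\Sigma(W_+)$, which gives $h_+\ge\log(1+c\alpha^2/\lambda)-C\alpha$. Since $h_+h_-\le0$, we have $|h_+-h_-|\ge h_+$, and \eqref{eq:needle2} follows.
\end{proof}

\section{Fixed Covariances: Proof of Theorem \ref{thm:exact}}\label{app:exact}

For positive random variables with mean $1$, write $w^*\cx w$ if $E\varphi(w^*)\le E\varphi(w)$ for all convex $\varphi$. It suffices to check this for $\varphi(x)=(x-s)_+$, $s>0$. In that case there is a coupling with $E[w\,|\,w^*]=w^*$ \citep{St65}.

For $J_\alpha$, the steps of Algorithm~\ref{alg} have minimizers by the argument in Appendix~\ref{app:main}, since each feasible set is closed and contains the previous model. The same holds for $J_{\alpha,N}$. Indeed, when the parameters leave every compact set, $w_q\to0$ in probability, while the positive part of the logarithm in \eqref{eq:vriwae} has expectation at most $1$.

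\begin{lemma}[Monotonicity]\label{lem:mono}
Let $J$ be as in Theorem~\ref{thm:exact}(a), and let $p,q,q^*$ be Gaussian with $J(q)<\infty$. If $w_{q^*}\cx w_q$ and the two weights differ in distribution, then $J(q^*)<J(q)$.
\end{lemma}

\begin{proof}
In the coupling above, the weights differ with positive probability. By the conditional Jensen inequality, $E\varphi(w_{q^*})<E\varphi(w_q)$ for every strictly convex $\varphi$ for which the right side is finite. This covers the $f$-divergences, and hence $J_\alpha$, which is a strictly increasing function of one. For $J_{\alpha,N}$, the function $-\log\sum_iw_i^{1-\alpha}$ is strictly convex in each $w_i$, and we replace the $N$ independent weights one at a time. All expectations are finite, because the log weights are quadratic polynomials of Gaussian vectors.
\end{proof}

The next lemma is a convex order form of mean matching \citep[cf.][]{MRS25}.

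\begin{lemma}[Centering]\label{lem:center}
Let $w^{(m)}$ be the importance weight for the target $\Nn(m,\Gamma)$ and the proposal $\Nn(0,\Lambda)$. Then $w^{(0)}\cx w^{(m)}$.
\end{lemma}

\begin{proof}
A linear change of variables makes $\Gamma$ and $\Lambda$ diagonal, and the weights become products of independent factors. The convex order is preserved under such products, as one sees by replacing one factor at a time. So we may assume dimension one. Let $P_m$ and $Q$ denote the target and the proposal. Then
\[
E(w^{(m)}-s)_+=\sup_G\,\{P_m(G)-sQ(G)\},
\]
where $G$ ranges over Borel sets. For $m=0$ the supremum is attained at $G=\{dP_0/dQ>s\}$. If $\Gamma<\Lambda$, this is a centered interval, so $P_m(G+m)=P_0(G)$ and $Q(G+m)\le Q(G)$. If $\Gamma\ge\Lambda$, it is the complement of a centered interval, so $P_m(G)\ge P_0(G)$. The intervals may be empty or the whole line. In both cases the supremum for $m$ is at least that for $0$.
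\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\textbf{Part (a).} On a C-vine, a Gaussian is $t$-truncated if and only if the coordinates of $Z_{>t}$ are conditionally independent given $Z_{\le t}$. Let $q$ be such a model, where $t\ge0$. We can write
\begin{align*}
q(z)&=q_{\le t}(z_{\le t})\,\Nn\big(z_{>t};\,\beta_q(z_{\le t}),\Lambda\big),\\
p(z)&=p_{\le t}(z_{\le t})\,\Nn\big(z_{>t};\,\beta_p(z_{\le t}),\Gamma\big),
\end{align*}
with $\Lambda$ diagonal and $\beta_q,\beta_p$ affine. Define
\[
q^*(z):=p_{\le t}(z_{\le t})\,\Nn\big(z_{>t};\,\beta_p(z_{\le t}),\Lambda\big).
\]
This model is $t$-truncated. It has the mean of $p$, and the first $t$ rows of its covariance matrix are those of $\Sigma$.

Its weight has the distribution of $w^{(0)}$ in Lemma~\ref{lem:center}. Under $q$ and given $Z_{\le t}$, the weight $w_q$ is distributed as $\ell\,w^{(m)}$, where $\ell:=(p_{\le t}/q_{\le t})(Z_{\le t})$ and $m:=(\beta_p-\beta_q)(Z_{\le t})$. Take $w^{(0)}$ independent of $\ell$. For convex $\varphi$, Lemma~\ref{lem:center} and Jensen's inequality with $E\ell=1$ give
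\[
E\varphi(w_q)\ge E\varphi(\ell\,w^{(0)})\ge E\varphi(w^{(0)}).
\]
So $w_{q^*}\cx w_q$. Moreover, by the chain rule for the KL divergence,
\[
E\log w_{q^*}-E\log w_q=KL(q_{\le t}\|p_{\le t})+\tfrac12E_q\,m^T\Gamma^{-1}m,
\]
which is positive unless $q=q^*$. Lemma~\ref{lem:mono} now shows that
\begin{equation}\label{eq:dom}
J(q^*)<J(q)\qquad\text{whenever }q\ne q^*\text{ and }J(q)<\infty .
\end{equation}

We proceed by induction on $t$. Suppose that all values fixed before step $t$ are those of $p$, which is vacuous for $t=0$. They concern only the mean and the first $t-1$ rows of the covariance matrix. Hence $q^*$ is feasible in step $t$ for \emph{every} $t$-truncated $q$. By \eqref{eq:dom}, the minimizer satisfies $q_t=q_t^*$. So its mean and first $t$ rows are exact, and the induction continues. Also $J(q_t)\le J(q^*)\le J(q)$ for all $t$-truncated $q$. Finally, $w_p=1$, so Lemma~\ref{lem:mono} shows that $p$ is the unique minimizer of $J$ among Gaussians. Thus $q_t=p$ if $p$ is $t$-truncated.

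\textbf{Part (b).} Let $T_t$ be the first tree that is not a star. After renumbering, its nodes are the blocks $\{1,\dots,t-1,j\}$, $j\ge t$, and every conditioned pair of an earlier tree contains one of $1,\dots,t-1$. We regard $T_t$ as a tree on $\{t,\dots,d\}$, whose edges are its conditioned pairs. Let $i$ be a leaf and $j$ its neighbor. As $T_t$ is not a star, some third node $k$ is adjacent to neither. Let $\Sigma$ be the identity matrix, except that $\Sigma_{ik}=\Sigma_{ki}=\Sigma_{jk}=\Sigma_{kj}=1/2$. It is positive definite and vanishes on all conditioned pairs of $T_1,\dots,T_t$.

Suppose that $q_{d-1}=p$. The covariances of these pairs do not change after step $t$, so they vanish in $\Psi_t$. Then $\Psi_t$ is diagonal on all blocks of level $t$. Being $t$-truncated, it is diagonal. Perturbing only its entries $(i,j)$ and $(j,i)$ changes only the partial correlation of the edge $(i,j;\{1,\dots,t-1\})$, so this perturbation is feasible in step $t$. By \eqref{eq:grad}, the matrix $H=\alpha\Sigma+(1-\alpha)\Psi_t$ must satisfy $(H^{-1})_{ij}=0$. But Cramer's rule gives
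\[
(H^{-1})_{ij}=\frac{(\alpha/2)^2}{\det H_{\{i,j,k\}}}>0,
\]
a contradiction.
\end{proof}

\end{document}
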